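\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\Yset}{\mathsf{Y}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Optimal variance and moment inequalities\\ for U-statistics of a Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the variance and the $L^p$ norms of a canonical
U-statistic of a Markov chain can be, given a bound on the rate of convergence
of the chain in total variation. The degree and the rate are arbitrary, the
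kernel may be unbounded and the chain need not be stationary. The upper and
lower bounds match for every sample size, up to constants which do not depend
on the rate. One consequence is that the sum in the variance inequality of
Fort, Moulines, Priouret and Vandekerkhove can be replaced by its largest term.
As an application, we find the optimal exponent in the strong law of large
numbers for polynomially ergodic chains.
\end{abstract}

\section{Introduction}

Consider a Markov chain $(Y_n)_{n\ge0}$ with state space $\Yset$ and a
symmetric measurable function $h:\Yset^m\to\mathbb R$. The U-statistic of
degree $m$ with kernel $h$ is
\[
U_{n,m}(h)=\binom nm^{-1}\sum_{1\le t_1<\dots<t_m\le n}h(Y_{t_1},\dots,Y_{t_m}),
\qquad n\ge m .
\]
For independent observations and a canonical kernel, its variance is of order
$n^{-m}$; see \citet{serfling}. For a chain which forgets its initial state $y$
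at rate $\rho(k)V(y)$, and a bounded canonical kernel,
\citet[Theorem~2.1]{fort} proved that
\begin{equation}\label{eq:fort}
\PE_\mu\big[U_{n,m}(h)^2\big]\le C_m\,M\,|h|_\infty^2\,n^{-m}
\sum_{k=0}^n(k+1)^m\rho(k),
\end{equation}
where $M$ bounds $\PE_\mu[V(Y_k)]$ for all $k$.

The closest other result concerns stationary sequences with $\beta$-mixing
coefficients $\beta_k$. There the factor $M\sum_k(k+1)^m\rho(k)$ can be
replaced by $1+\sum_{k\le n}k^{m-1}\beta_k$; see \citet[Lemma~3]{arcones} and
\citet[Proposition~5.2]{giraudo26}, and \citet{yoshihara} for $m=2$. Deviation
inequalities are known for $m=2$ \citep{duchemin,giraudo23}, and for regular
kernels under geometric mixing \citep{shen}. Sharp bounds under slow mixing are
known for sums, that is for $m=1$ \citep{rio,dgm}.

In this paper we find the exact order of the largest possible value of
$\PE_\mu|U_{n,m}(h)|^p$ under the assumptions of \citet{fort}, as a function of
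$n$, $M$ and $\rho$. For bounded kernels this is done for all real $p>1/m$. For
$p=2$, a weakened form of the result reads
\begin{equation}\label{eq:headline}
\PE_\mu\big[U_{n,m}(h)^2\big]\le C_m\,|h|_\infty^2\,n^{-m}
\max_{0\le k<n}(k+1)^m\min\{1,M\rho(k)\}.
\end{equation}
We also show that, whatever the degree, $\rho(k)=O(1/k)$ is enough for a
bounded canonical U-statistic to be $O(n^{-m/2})$ in probability.

The proofs use several classical devices. We replace distant blocks by
independent ones \citep{berbee}, and we let the block length depend on the size
of the deviation, as in the Fuk--Nagaev inequality of \citet{rio}. Mixed
moments are estimated at their largest gap \citep{doukhan}, using a
measure-valued form of the centred moments of \citet{saulis}; see
\citet{durmus} for this method in the case of sums of a Markov chain. The
passage from sums to maxima rests on Lemma~\ref{lem:summable}, a weighted
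variant of the usual submultiplicativity of the distance to equilibrium.

\section*{Notations}

The $\sigma$-field of $\Yset$ is countably generated, $P$ is the transition
kernel, and $\PP_\mu$, $\PE_\mu$ refer to the chain with $Y_0\sim\mu$. For
$p>0$ we write $\|Z\|_{\mu,p}=(\PE_\mu|Z|^p)^{1/p}$. For a signed measure
$\lambda$, $\tv{\lambda}$ is the total mass of $|\lambda|$, and $G\lambda$ is
the measure with density $G$ with respect to $\lambda$. The supremum norm is
$|\cdot|_\infty$, and $[n]=\{1,\dots,n\}$. For $s>0$ we set
\[
\phi_s(x)=x^{1/s}\quad(0\le x\le1),\qquad \phi_s(x)=x^{1/2}\quad(x\ge1).
\]

\section{Main Results}

We work under the following assumptions.
\begin{itemize}
\item[\textbf{A1}] $P$ has an invariant probability $\pi$. There are a
measurable $V:\Yset\to[1,\infty)$ with $\pi(V)<\infty$ and a non-increasing
sequence $\rho(k)\to0$ with $\rho(0)\ge1$ such that, for all probability
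measures $\mu,\mu'$ and all $k\ge0$,
\begin{equation}\label{eq:A1}
\tv{\mu P^k-\mu'P^k}\le\rho(k)\,[\mu(V)+\mu'(V)].
\end{equation}
\item[\textbf{A2}] $h$ is symmetric and $\pi$-canonical:
$\int h(y_1,\dots,y_{m-1},y)\,\pi(\rmd y)=0$ for all $y_1,\dots,y_{m-1}$.
\end{itemize}
These are the assumptions of \citet{fort}. Positive Harris recurrence follows
from \eqref{eq:A1}, and the normalization $\rho(0)\ge1$ can always be arranged
by enlarging $\rho(0)$.

Throughout, $M$ is a finite number such that $\sup_{k\ge0}\mu P^k(V)\le M$.
Then $\pi(V)\le M$ as well. For integers $L\ge1$, set
\[
r_L=1\wedge M\rho(L-1),\qquad N_L=nr_L/L .
\]
Note that $r_1=1$. As Section~\ref{sec:lower} shows, \textbf{A1} allows the
chain to spend a fraction of order $r_L$ of its time in stretches of length $L$
during which it keeps its memory. A sample of size $n$ then contains about
$N_L$ such stretches. All maxima over $L$ below are taken over the $L\in[n]$
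with $r_L>0$.

\begin{theo}\label{th:bounded}
Assume \textbf{A1}--\textbf{A2} and $|h|_\infty<\infty$. For every $p>1/m$
there is a constant $C$, depending only on $m$ and $p$, such that for all
$n\ge m$,
\begin{equation}\label{eq:bounded}
\|U_{n,m}(h)\|_{\mu,p}\le C\,|h|_\infty\,\Delta_n,\qquad
\Delta_n=\Big(\max_L\frac Ln\,\phi_{mp}(N_L)\Big)^m .
\end{equation}
\end{theo}

If $mp\ge2$, then $\phi_{mp}(x)=x^{1/2}\vee x^{1/(mp)}$. Writing
$R_s=\max_LL^sr_L$, we get
\begin{equation}\label{eq:rosenthal}
\Delta_n^p=\max\Big\{\Big(\frac{R_1}n\Big)^{mp/2},\
\frac{R_{mp-1}}{n^{mp-1}}\Big\}\le\frac{R_{mp/2}}{n^{mp/2}} .
\end{equation}
The case $p=2$ gives \eqref{eq:headline}. Since
$(k+1)^m\rho(k)\le m\sum_{l\le k}(l+1)^{m-1}\rho(l)$, this improves both
\eqref{eq:fort} and the bound obtained from \citet{arcones} for a stationary
chain by using $\beta_k\le M\rho(k)$. The gain is in the dependence on $n$, $M$
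and $\rho$: unlike \citet{fort}, we do not track the numerical value of $C$.

\begin{rem}
Let $\rho(k)=(k+1)^{-\alpha}$, with $M$ fixed. Looking at $L=1$,
$L\approx n^{1/(1+\alpha)}$ and $L=n$, we find
\[
\Delta_n\asymp n^{-\min\{m/2,\ m\alpha/(1+\alpha),\ \alpha/p\}} .
\]
This is $n^{-m/2}$ exactly when $\alpha\ge1\vee(mp/2)$. For the variance the
condition is $\alpha\ge m$, whereas the sums in \eqref{eq:fort} and in Arcones'
bound stay bounded only for $\alpha>m+1$ and $\alpha>m$ respectively. With
$p=2/m$, we see that $n^{m/2}U_{n,m}(h)$ is bounded in probability as soon as
$\alpha\ge1$.
\end{rem}

\begin{rem}
For other rates, the gain over Arcones' bound can be a power of $n$. If
$r_L=n^{-1/2}$ for $2\le L\le\sqrt n$ and $r_L=0$ afterwards, then for $p=2$
we have $\Delta_n^2=n^{-m}$, while $\sum_LL^{m-1}r_L\asymp n^{(m-1)/2}$. If
$\rho(k)=\varrho^k$ with $0<\varrho<1$, then $\Delta_n\le C(\tau/n)^{m/2}$ with
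$\tau=1+(1+\ln M)/\ln(1/\varrho)$, so that $M$ enters only through its
logarithm.
\end{rem}

A bounded symmetric kernel which is not canonical has the Hoeffding
decomposition
\[
U_{n,m}(h)-\pi^{\otimes m}(h)=\sum_{l=1}^m\binom mlU_{n,l}(\pi_{l,m}h),\qquad
\pi_{l,m}h(y_1,\dots,y_l)=\bigotimes_{s=1}^l(\delta_{y_s}-\pi)\otimes
\pi^{\otimes(m-l)}(h).
\]
Each $\pi_{l,m}h$ is canonical and bounded by $2^l|h|_\infty$. As
$\{(L/n)\phi_{lp}(N_L)\}^l$ does not increase with $l$, we obtain the following.

\begin{coro}
Assume \textbf{A1}. Let $h$ be bounded and symmetric, and let $d\in[m]$ be such
that $\pi_{l,m}h=0$ for $1\le l<d$. For $p>1/d$ and $n\ge m$,
\[
\|U_{n,m}(h)-\pi^{\otimes m}(h)\|_{\mu,p}\le C(m,p)\,|h|_\infty
\Big(\max_L\frac Ln\,\phi_{dp}(N_L)\Big)^d .
\]
\end{coro}

We turn to unbounded kernels. For $0\le\gamma<1/2$, define
\begin{gather*}
[h]_\gamma=\sup_{\Yset^m}\frac{|h(y_1,\dots,y_m)|}{\sum_{s=1}^mV^\gamma(y_s)},
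\qquad \sigma_\gamma=\max_L r_L^{-\gamma}L\,\phi_1(N_L),\qquad\sigma=\sigma_0,\\
\Delta_{n,\gamma}=n^{-m}\max_L\,r_L^{-\gamma}L\,(\sigma\vee L)^{m-1}\phi_p(N_L).
\end{gather*}

\begin{theo}\label{th:unbounded}
Assume \textbf{A1}--\textbf{A2}. Let $p>1$ and $0\le\gamma<\min(1/2,1/p)$.
There is a constant $C$, depending only on $m$, $p$ and $\gamma$, such that for
all $n\ge m$,
\[
\|U_{n,m}(h)\|_{\mu,p}\le C\,M^\gamma\,[h]_\gamma\,\Delta_{n,\gamma}.
\]
\end{theo}

Take $p=2$ and put $R=\max_LL^mr_L^{1-2\gamma}$. Then
$Lr_L^{1-2\gamma}\le R^{1/m}$ and $\sigma^2\le nR^{1/m}$, so that
$\Delta_{n,\gamma}^2\le n^{-m}R$. Hence
\[
\PE_\mu\big[U_{n,m}(h)^2\big]\le C\,M\,[h]_\gamma^2\,n^{-m}
\max_{0\le k<n}(k+1)^m\rho(k)^{1-2\gamma}.
\]
This is Corollary~2.3 of \citet{fort}, again with the sum replaced by its
largest term.

The next result shows that both theorems are optimal, for every rate and every
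sample size. It covers Theorem~\ref{th:bounded} because $|h|_\infty=m[h]_0$.

\begin{theo}\label{th:lower}
Let $\rho$ be any sequence as in \textbf{A1}, and let $M\ge2$, $p>0$ and
$0\le\gamma<1/2$.
\begin{itemize}
\item[(i)] For every $n\ge m$, there are a finite-state chain satisfying
\textbf{A1} with this $\rho$ and with $\pi(V)\le M$, and a kernel satisfying
\textbf{A2} with $[h]_\gamma\le1$, such that
\[
\|U_{n,m}(h)\|_{\pi,p}\ge c\,M^\gamma\Delta_{n,\gamma},
\]
where $c>0$ depends only on $m$ and $p$. Moreover $\Delta_{n,0}\ge\Delta_n$.
\item[(ii)] If $\theta_n>0$ and $\sup_n\Delta_{n,\gamma}/\theta_n=\infty$, there
are a single chain satisfying \textbf{A1} with this $\rho$ and with
$\pi(V)\le M$, and a single kernel satisfying \textbf{A2} with
$[h]_\gamma\le1$, such that $\sup_n\|U_{n,m}(h)\|_{\pi,p}/\theta_n=\infty$.
\end{itemize}
\end{theo}

For $p=2$ we have $\Delta_n^2\ge r_n$. Therefore
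$\PE_\pi[U_{n,m}(h)^2]=O(n^{-m})$ holds for all chains with rate $\rho$ and all
bounded canonical kernels if and only if $\rho(k)=O(k^{-m})$.

We end with an application to the strong law of large numbers.
\citet[Theorem~2.4]{fort} obtain it, without a rate but for a larger class of
kernels, when $\rho(k)=O(k^{-\alpha})$ with $\alpha>1$.

\begin{theo}\label{th:slln}
Assume \textbf{A1}--\textbf{A2} with $\rho(k)=O(k^{-\alpha})$ for some
$\alpha>0$. Assume that $\sup_k\mu P^k(V)<\infty$ and that $[h]_\gamma<\infty$
for some $0\le\gamma<1/2$. Set
\[
\kappa=\min\Big\{\frac12,\frac{\alpha(1-\gamma)}{1+\alpha}\Big\}
+(m-1)\min\Big\{\frac12,\frac\alpha{1+\alpha}\Big\}.
\]
Then $n^{\kappa'}U_{n,m}(h)\to0$, $\PP_\mu$-almost surely, for every
$\kappa'<\kappa$. For every $\kappa'>\kappa$, there are a stationary chain and
a kernel satisfying these assumptions for which $n^{\kappa'}U_{n,m}(h)$ is not
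bounded in probability.
\end{theo}

\section{Proof of Theorems~\ref{th:bounded} and~\ref{th:unbounded}}

In this section $n\ge m$ and $\gamma\in[0,1/2)$ are fixed. The letter $C$
denotes constants which depend only on $m$, $p$, $\gamma$ and on the integers
$a$, $b$, $q$ introduced below. Put
\begin{gather*}
W=1\vee(V/M),\qquad \nu_t=\mu P^t+\pi,\qquad \nu=\frac1n\sum_{t=1}^n\nu_t,\\
d_k(y)=\tv{P^k(y,\cdot)-\pi},\qquad
\bar\beta(k)=\frac1n\sum_{t=1}^{n-k}\nu_t(d_k).
\end{gather*}
We have $\pi(W)\le2$, $\nu_t(W)\le4$ and, by \eqref{eq:A1},
$d_k\le2r_{k+1}W$. Both $d_k$ and $\bar\beta(k)$ are non-increasing in $k$,
with $\bar\beta(0)\le4$ and $\bar\beta(k)=0$ for $k\ge n$. For $j\ge0$, define
\begin{gather*}
\ell_j=\max\{L\in[n]:r_L\ge2^{-j}\},\qquad L_j=\ell_0+\dots+\ell_j,\qquad
L_{-1}=0,\\
w_j=2^j\Big[\bar\beta(L_{j-1})+\nu(W>2^{j-1})
+2^{-j\gamma}\nu\big(W^\gamma\one\{W>2^j\}\big)\Big].
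\end{gather*}
A direct use of \eqref{eq:A1} shows that $(w_j)$ is bounded. The Markov
property gives more.

\begin{lemma}\label{lem:summable}
$\sum_{j\ge0}w_j\le C$.
\end{lemma}

\begin{proof}
Let $E_j=\{8W>2^j\}$. We claim that
\begin{equation}\label{eq:recursion}
\bar\beta(L_j)\le\tfrac14\bar\beta(L_{j-1})+6\nu(E_j).
\end{equation}
If $\ell_j=n$, the left side is zero. Otherwise $r_{\ell_j+1}<2^{-j}$, so that
$d_{\ell_j}\le\frac14+2\,\one_{E_j}$. The identity
\[
P^{k+\ell_j}(y,\cdot)-\pi=\int[P^k(y,\rmd y')-\pi(\rmd y')]\,
[P^{\ell_j}(y',\cdot)-\pi]
\]
gives $d_{k+\ell_j}(y)\le\frac14d_k(y)+2P^k(y,E_j)+2\pi(E_j)$. Hence
$\nu_t(d_{k+\ell_j})\le\frac14\nu_t(d_k)+6\nu_{t+k}(E_j)$. Taking $k=L_{j-1}$
and summing over $t\le n-L_j$ proves \eqref{eq:recursion}.

Let $\Sigma_J=\sum_{j=0}^J2^j\bar\beta(L_j)$. Since
$\sum_j2^j\one_{E_j}\le16W$, \eqref{eq:recursion} yields
$\Sigma_J\le1+\frac12\Sigma_J+96\nu(W)$, so $\Sigma_J\le C$ for all $J$. The
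other two terms of $w_j$ are handled by the pointwise bounds
$\sum_j2^j\one\{W>2^{j-1}\}\le4W$ and
$\sum_j2^{j(1-\gamma)}W^\gamma\one\{W>2^j\}\le4W$.
\end{proof}

Let $(K_j)_{j\ge0}$ be any non-decreasing sequence of integers with
$K_j\ge L_j$. These will be the block lengths. Set
\[
\eta_j=\frac{n2^{-j}}{K_j},\qquad j_\star=\min\{j\ge0:\eta_j\le1\},\qquad
z_j=2^{j\gamma}K_j(\sigma\vee K_j)^{m-1}.
\]
Until the end of the proof of Proposition~\ref{prop:tail}, we fix
$j\ge j_\star$. Put $A_i=\sigma_\gamma\vee2^{i\gamma}K_i$ and
$B_i=\sigma\vee K_i$, and for integers $a,b\ge0$,
\[
\Gamma(a,b)=\sigma_\gamma^a\sigma^b+\sum_{i=j_\star}^jw_i\eta_iA_i^aB_i^b .
\]
The sequences $A_i\ge\sigma_\gamma$ and $B_i\ge\sigma$ are non-decreasing, and
$\sum_{i\ge j_\star}w_i\eta_i\le C$. Expanding the product and bounding each
term by means of its larger index, we get
\begin{equation}\label{eq:mult}
\Gamma(a,b)\,\Gamma(a',b')\le C\,\Gamma(a+a',b+b').
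\end{equation}
Finally, let $F=W^\gamma$, $F'=F\wedge2^{j\gamma}$ and $F''=F-F'$. For
$D\subset[n]$, consider the random signed measure on $[n]\times\Yset$
\[
\xi_D=\sum_{t\in D}\delta_t\otimes(\delta_{Y_t}-\pi).
\]

\begin{lemma}\label{lem:cluster}
Let $\mathcal D$ be a family of disjoint intervals of $[n]$, each having at
most $mK_j$ points. If $a+b\ge1$, then
\[
\sum_{D\in\mathcal D}\tv{\PE_\mu\big[(F'\xi_D)^{\otimes a}\otimes
\xi_D^{\otimes b}\big]}\le C\,\Gamma(a,b).
\]
\end{lemma}

\begin{proof}
Let $l=a+b$. After ordering the times, it is enough to bound the sum of the
norms of the measures $\PE_\mu\bigotimes_{s=1}^lG_s(\delta_{Y_{t_s}}-\pi)$ over
the tuples $t_1\le\dots\le t_l$ in $[n]$ whose gaps $t_{s+1}-t_s$ are all
smaller than $mK_j$. Here $G_1,\dots,G_l$ are fixed, $a$ of them are equal to
$F'$, and the others are equal to $1$. Such a measure is the image of the law
of $(Y_{t_1},\dots,Y_{t_l})$ under the signed kernel
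$(y_1,\dots,y_l)\mapsto\bigotimes_sG_s(\delta_{y_s}-\pi)$. This kernel acts on
each coordinate separately, and $\tv{G_s(\delta_y-\pi)}\le3G_s(y)$.

In the law of $(Y_{t_1},\dots,Y_{t_l})$, write each transition as
$P^k(y,\cdot)=\pi+Q_k(y,\cdot)$ and expand. Each of the $2^{l-1}$ terms cuts
the tuple into clusters of consecutive times, and is a tensor product with one
factor per cluster. The same is true of its image. We may sum over the times of
each cluster separately, so by \eqref{eq:mult} it is enough to treat a single
cluster. Keeping the notations $a,b,l$ for this cluster, its measure is
\[
\lambda(\rmd y_1,\dots,\rmd y_l)=\lambda_0(\rmd y_1)\prod_{s=1}^{l-1}
Q_{t_{s+1}-t_s}(y_s,\rmd y_{s+1}),\qquad\lambda_0\in\{\mu P^{t_1},\pi\}.
\]

Suppose first that $l=1$. The image of $\pi$ is zero, and that of $\mu P^t$ is
$G_1(\mu P^t-\pi)$. Since $\tv{\mu P^t-\pi}\le2r_t$, H\"older's inequality
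gives $|\mu P^t-\pi|(W^\gamma)\le4r_t^{1-\gamma}$. The definition of
$\sigma_\gamma$ gives $r_t^{1-\gamma}\sqrt{nt}\le\sigma_\gamma$. Thus the sum
over $t\in[n]$ is at most $8\sigma_\gamma$ if $G_1=F'$. The same computation
with $\gamma=0$ gives $8\sigma$ if $G_1=1$.

Suppose now that $l\ge2$. The image of $\lambda$ has norm at most
$3^l|\lambda|\big((W_*\wedge2^j)^{a\gamma}\big)$, where $W_*=\max_sW(y_s)$. The
kernel $|Q_k|$ is dominated by $y\mapsto P^k(y,\cdot)+\pi$, which has mass $2$
and maps $\nu_t$ to a measure bounded by $3\nu_{t+k}$. Hence the $s$-th
marginal of $|\lambda|$ is at most $C\nu_{t_s}$, and
\[
\tv\lambda\le C\,\nu_{t_s}(d_{t_{s+1}-t_s})\qquad\text{for every }s<l.
\]
Let $k$ be the largest gap and let $t_*$ be its left endpoint. Set
$\tilde L_i=L_i$ for $i<j$ and $\tilde L_j=mK_j$. There is a unique
$i_0\in\{0,\dots,j\}$ with $L_{i_0-1}\le k<\tilde L_{i_0}$, and
\[
(W_*\wedge2^j)^{a\gamma}\le2^{i_0a\gamma}
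+\sum_{i=i_0+1}^j2^{ia\gamma}\one\{W_*>2^{i-1}\}.
\]
So the norm of the image is at most
\[
C\sum_{i=0}^j2^{ia\gamma}\one\{k<\tilde L_i\}\Big[
\one\{t_*\le n-L_{i-1}\}\,\nu_{t_*}(d_{L_{i-1}})
+\sum_{s=1}^l\nu_{t_s}(W>2^{i-1})\Big].
\]
Once the rank and the value of one time are given, at most $\tilde L_i^{l-1}$
tuples satisfy $k<\tilde L_i$. The sum over all tuples is therefore at most
\begin{equation}\label{eq:levels}
C\sum_{i=0}^jw_i\,n2^{-i}\,\tilde L_i^{\,l-1}\,2^{ia\gamma}.
\end{equation}
For $i\ge j_\star$ we use $\tilde L_i\le mK_i$: the $i$-th term is at most
$Cw_i\eta_iA_i^aB_i^b$.

For $i<j_\star$ we have $\tilde L_i=L_i\le n2^{-i}$, so the $i$-th term is at
most $Cw_i(n2^{-i}L_i)^{l/2}2^{ia\gamma}$. Moreover, for $i'\le i$ we have
$\ell_{i'}\le n2^{-i'}\le nr_{\ell_{i'}}$. Thus $N_{\ell_{i'}}\ge1$ and
$n\ell_{i'}2^{-i'(1-2\gamma)}\le\sigma_\gamma^2$. Summing a geometric series
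over $i'\le i$, and then doing the same with $\gamma=0$, we obtain
\[
2^{2i\gamma}\,n2^{-i}L_i\le C\sigma_\gamma^2,\qquad n2^{-i}L_i\le2\sigma^2 .
\]
The $i$-th term is thus at most $Cw_i\sigma_\gamma^a\sigma^b$. By
Lemma~\ref{lem:summable}, \eqref{eq:levels} is at most $C\Gamma(a,b)$.
\end{proof}

\begin{prop}\label{prop:tail}
Assume \textbf{A1}--\textbf{A2} and $|h(y_1,\dots,y_m)|\le\sum_sF(y_s)$. For
$T\subset[n]^m$, let $S(T)=\sum_{(t_1,\dots,t_m)\in T}h(Y_{t_1},\dots,Y_{t_m})$.
For every nonempty family $\mathcal T$ of subsets of $[n]^m$, every
$j\ge j_\star$, every even integer $q\ge2$ and every $z>0$,
\[
\PP_\mu\Big(\max_{T\in\mathcal T}|S(T)|>z\Big)\le Cw_j\eta_j
+\frac{C\,|\mathcal T|}{z^q}\Big[(\sigma_\gamma\sigma^{m-1})^q
+\sum_{i=j_\star}^jw_i\eta_iz_i^q\Big].
\]
\end{prop}

\begin{proof}
\emph{Reduction to independent blocks.} Write $K=K_j$. Since
$\bar\beta(K)\le2^{-j}w_j$, there is a residue $t_0$ modulo $K$ such that
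\begin{equation}\label{eq:shift}
\sum_{1\le t\le n-K,\ t\equiv t_0}\nu_t(d_K)\le\frac{n\bar\beta(K)}K\le w_j\eta_j .
\end{equation}
For $k\in\mathbb Z$, give the interval $(t_0+kK,t_0+(k+1)K]$ the colour $k$
modulo $m+1$. Every $m$-tuple of times misses at least one colour. Split each
$T$ according to the first colour missed. At the price of a union bound over
the colours, with $z/(m+1)$ in place of $z$, we may assume that all tuples miss
the same colour.

Removing this colour from $[n]$ leaves a family $\mathcal D$ of intervals with
at most $mK$ points each. If one of them ends at $t$ and is not the last, then
$t\equiv t_0$ and the next one starts at $t+K+1\le n$. By the Markov property
and a telescoping sum, the total variation distance between the joint law of
the blocks $(Y_t)_{t\in D}$, $D\in\mathcal D$, and the product of their laws is
at most the sum, over these endpoints $t$, of
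\[
\PE_\mu\tv{P^{K+1}(Y_t,\cdot)-\mu P^{t+K+1}}\le2\nu_t(d_K).
\]
By \eqref{eq:shift}, this sum is at most $2w_j\eta_j$. We may therefore assume
that the blocks are independent, each with its original law.

\emph{Truncation.} Let $\xi=\sum_{D\in\mathcal D}\xi_D$. By \textbf{A2},
$S(T)=\xi^{\otimes m}(\one_Th)$. Write $h=g\sum_sF(y_s)$ with $|g|\le1$, and
exchange the coordinates $1$ and $s$ in the $s$-th term. This gives
\[
S(T)=(F\xi)\otimes\xi^{\otimes(m-1)}(H_T)
\]
for a deterministic function $H_T$ with $|H_T|\le m$. Let $v=2^{j\gamma}K$ and
$Z_D=\sum_{t\in D}[F''(Y_t)+\pi(F'')]$. Then $\tv{F''\xi_D}\le Z_D$ and
\[
\sum_D\PE Z_D\le n\nu(F'')\le w_j\eta_jv .
\]
Outside an event of probability at most $w_j\eta_j$, which does not depend on
$T$, all the $Z_D$ are at most $v$. In that case
$F\xi=\sum_D\chi_D'+\sum_D\chi_D''$, where
\[
\chi_D'=F'\xi_D,\qquad\chi_D''=\one\{Z_D\le v\}\,F''\xi_D .
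\]

\emph{Moments.} Let $(\chi_D)$ be either of these two families. For $a+b\ge1$,
\begin{equation}\label{eq:block}
\sum_D\tv{\PE\big[\chi_D^{\otimes a}\otimes\xi_D^{\otimes b}\big]}
\le C\,\Gamma(a,b).
\end{equation}
For the first family, or when $a=0$, this is Lemma~\ref{lem:cluster}. For the
second family and $a\ge1$, the left side is at most
$v^{a-1}(2mK)^b\sum_D\PE Z_D\le Cw_j\eta_jA_j^aB_j^b$.

With $\chi=\sum_D\chi_D$, and because $q$ is even,
\[
\PE\big|\chi\otimes\xi^{\otimes(m-1)}(H_T)\big|^q
\le m^q\tv{\PE\big[\chi^{\otimes q}\otimes\xi^{\otimes(m-1)q}\big]}.
\]
Expand each of the $mq$ factors as a sum over the blocks. Group the terms
according to the partition of the factors which records those that use the same
block. By independence, the expectation of each term is a tensor product over
the classes of this partition. Take norms, and drop the constraint that
different classes use different blocks. By \eqref{eq:block} and
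\eqref{eq:mult}, the result is at most $C\Gamma(q,(m-1)q)$.

In view of Markov's inequality, it remains to check that
$A_iB_i^{m-1}\le(\sigma_\gamma\sigma^{m-1})\vee z_i$ for $i\ge j_\star$. This is
clear if $K_i\le\sigma$. Suppose $K_i>\sigma$. In the definition of
$\sigma_\gamma$, a term with $r_L\ge2^{-i}$ is at most $2^{i\gamma}\sigma$. A
term with $r_L<2^{-i}$ is at most
$nr_L^{1-\gamma}\le2^{i\gamma}n2^{-i}\le2^{i\gamma}K_i$. Hence
$A_i=2^{i\gamma}K_i$ and $A_iB_i^{m-1}=z_i$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:bounded} and~\ref{th:unbounded}]
For Theorem~\ref{th:bounded}, take $\gamma=0$ and assume $|h|_\infty=1$. For
Theorem~\ref{th:unbounded}, assume $M^\gamma[h]_\gamma=1$. In both cases
Proposition~\ref{prop:tail} applies to $S=\binom nmU_{n,m}(h)$. For real
$x,u>0$, define respectively
\[
\Psi(x,u)=\big(x\,\phi_{mp}(nu/x)\big)^m,\qquad
\Psi(x,u)=u^{-\gamma}x\,(\sigma\vee x)^{m-1}\phi_p(nu/x),
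\]
and let $\Lambda=\max_L\Psi(L,r_L)$. We must prove that
$\|S\|_{\mu,p}\le C\Lambda$. Since $\phi_1\le\phi_s$ for $s\ge1$, we have
$\sigma_\gamma\sigma^{m-1}\le\Lambda$.

The function $\ln\Psi$ is continuous and piecewise affine in $(\ln x,\ln u)$.
By the conditions on $p$ and $\gamma$, its slopes in each variable lie in
$[\delta,m]$ for some $\delta=\delta(m,p,\gamma)>0$. Let $x_j$ be the solution
of $\Psi(x_j,2^{-j})=\Lambda$. Then
\[
2^{\delta/m}\le x_{j+1}/x_j\le2^{m/\delta}.
\]
We have $\ell_j\le x_j$, because
$\Psi(\ell_j,2^{-j})\le\Psi(\ell_j,r_{\ell_j})\le\Lambda$. We also have
$x_0\le n$, because $\Lambda\le\Psi(n,1)$. We may therefore choose
\[
K_j=\big\lceil x_j/(1-2^{-\delta/m})\big\rceil\ge L_j .
\]
Then $x_j\le K_j\le Cx_j$. It follows that
$\eta_j/C\le\eta_{j+1}\le\eta_j/2$ and $\eta_0\ge1/C$, hence
$\eta_{j_\star}\ge1/C$. It also follows that
$\Lambda\le\Psi(K_j,2^{-j})\le C\Lambda$.

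For $j\ge j_\star$ we have $\Psi(K_j,2^{-j})=z_j\eta_j^{1/p}$. This is
immediate for the second choice of $\Psi$. For the first, it holds because
$K_j^m\ge\Psi(K_j,2^{-j})\ge\Lambda\ge\sigma^m$, so that $z_j=K_j^m$. Thus
$z_j\le C\zeta_j$, where $\zeta_j=\Lambda\eta_j^{-1/p}$. Apply
Proposition~\ref{prop:tail} with $z=\zeta_j$ and the smallest even integer
$q\ge2p$. For $j\ge j_\star$,
\[
\PP_\mu(|S|>\zeta_j)\le C\Big[\eta_j^2
+\sum_{i=j_\star}^jw_i\eta_i\Big(\frac{\eta_j}{\eta_i}\Big)^2\Big]
\le C\eta_j\Big[2^{j_\star-j}+\sum_{i=j_\star}^jw_i2^{i-j}\Big].
\]
Since $\zeta_{j+1}^p\eta_j\le C\Lambda^p$, Lemma~\ref{lem:summable} gives
\[
\PE_\mu|S|^p\le\zeta_{j_\star}^p
+\sum_{j\ge j_\star}\zeta_{j+1}^p\,\PP_\mu(|S|>\zeta_j)
\le C\Lambda^p\Big(1+\sum_{i\ge0}w_i\Big)\le C\Lambda^p .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

Here $c$ denotes positive constants depending only on $m$ and $p$. Fix
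$n\ge m$. A pair $(L,u)$ is called \emph{admissible} if $L\in[n]$ and
$0<u\le r_L$. For such a pair, put $N=nu/L$ and $\omega=u/(8L)$. Let
$(\varepsilon_t)_{t\in\mathbb Z}$ be independent variables, equal to $1$ and to
$-1$ with probability $\omega/2$ each, and to $0$ otherwise. Then
\[
X_t=(\varepsilon_t,\varepsilon_{t-1},\dots,\varepsilon_{t-L+1})
\]
is a stationary Markov chain. Let $v(x)=(2M/u)\one\{x\ne0\}$, so that
$\PE v(X_0)\le M/4$. For $k\ge L$, the law of $X_k$ does not depend on $X_0$.
For $k<L$ and $x\ne\tilde x$, we have
$\rho(k)[v(x)+v(\tilde x)]\ge2M\rho(L-1)/u\ge2$. Hence this chain satisfies
\eqref{eq:A1} with $v$ in place of $V$ for Dirac masses, and by integration for
all initial laws.

Let $f(x)$ be the first nonzero coordinate of $x$, with $f(0)=0$. By symmetry
$\PE f(X_0)=0$. If $\varepsilon_s\ne0$, the \emph{run} of $s$ is the set of
$t\in[n]$ such that $s$ is the last time in $(t-L,t]$ at which $\varepsilon$ is
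nonzero. The runs are disjoint and are determined by $(|\varepsilon_t|)$. We
have $f(X_t)=\varepsilon_s$ on the run of $s$, and $f(X_t)=0$ outside the runs.

\begin{lemma}\label{lem:runs}
If $N\ge1$, then with probability at least $c$ there are at least $m\vee cN$
runs having at least $L/(4m)$ points. If $N<1$, then with probability at least
$cN$ there is exactly one nonempty run, and it has at least $L/2$ points.
\end{lemma}

\begin{proof}
Let $N\ge1$ and $J=m\vee\lfloor N\rfloor$, so that $N/2\le J\le mN$ and
$J\le n$. Choose $J$ disjoint intervals of $[n]$ of length
$l=\lfloor n/J\rfloor$. We have $L/(2mu)\le l\le2L/u$, that is
$1/(16m)\le l\omega\le1/4$. Call an interval good if it contains exactly one
nonzero $\varepsilon_s$, located among its first $\lceil l/2\rceil$ points. The
run of $s$ then has at least $L\wedge(l/2)\ge L/(4m)$ points. The intervals are
good independently, each with probability at least
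$(l\omega/2)(1-l\omega)\ge c_0=3/(128m)$. With probability at least
$c_0^m\cdot c_0/2$, the first $m$ intervals are good and so is a proportion at
least $c_0/2$ of the others. This proves the first claim.

Let $N<1$. It suffices that exactly one of
$\varepsilon_{2-L},\dots,\varepsilon_n$ be nonzero, with index in
$[1,\lceil n/2\rceil]$. This has probability at least
$(n\omega/2)(1-2n\omega)\ge3N/64$.
\end{proof}

\begin{lemma}\label{lem:pair}
For $0\le\gamma<1/2$, there is an admissible pair with $N\ge1$ and
$u^{-\gamma}L\sqrt N\ge\sigma_\gamma/\sqrt2$.
\end{lemma}

\begin{proof}
Let $L$ attain the maximum defining $\sigma_\gamma$, and let $u=r_L$. If
$nu\ge L$, we are done. Otherwise $\sigma_\gamma=nu^{1-\gamma}$. The term $L=1$
shows that $\sigma_\gamma\ge\sqrt n$, so $nu\ge1$, and the pair
$(\lfloor nu\rfloor,u)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(i)]
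Let $(L,u)$ be any admissible pair, and let $(L',u')$ be given by
Lemma~\ref{lem:pair} with $\gamma=0$. Take independent chains $X$ and $X'$ for
these pairs, with functions $v,f$ and $v',f'$. The chain $Y=(X,X')$ satisfies
\textbf{A1} with $V=1+v+v'$, and $\pi(V)\le1+M/2\le M$. Viewing $f$ and $f'$ as
functions of $y=(x,x')$, define
\[
h_1=(M/u)^\gamma\sum_{s=1}^mf(y_s)\prod_{s'\ne s}f'(y_{s'}),\qquad
h_2=(M/u)^\gamma\prod_{s=1}^mf(y_s).
\]
Both kernels satisfy \textbf{A2}. Since $(M/u)^\gamma|f|\le V^\gamma$, both
satisfy $[h]_\gamma\le1$. For $i=1,2$, let
$S_i=(u/M)^\gamma\binom nmU_{n,m}(h_i)$.

Condition on $(|\varepsilon_t|)$ and $(|\varepsilon'_t|)$. Then $S_1$ is a
multilinear polynomial of degree at most $m$ in the signs of the runs, which
are independent and symmetric. Take a run $I$ of $X$ and distinct runs
$I_2,\dots,I_m$ of $X'$. The coefficient of the product of their signs is the
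number of $(t_1,\dots,t_m)\in I\times I_2\times\dots\times I_m$ with distinct
coordinates. Suppose that $X'$ has $J\ge m\vee cN'$ runs with at least
$L'/(4m)$ points. A point of $I$ lies in at most one of them. So, for fixed
$I$, the sum of the coefficients over the $\binom J{m-1}$ choices among these
runs is at least $|I|\binom{J-1}{m-1}(L'/(4m))^{m-1}$. Since
$\binom{J-1}{m-1}\ge\binom J{m-1}/m$, the Cauchy--Schwarz inequality shows that
the conditional second moment of $S_1$ is at least
\[
c\,(JL'^2)^{m-1}\sum_I|I|^2\ge c\,\sigma^{2m-2}\sum_I|I|^2 .
\]
A multilinear polynomial $Z$ of degree at most $m$ in independent symmetric
signs satisfies Bonami's inequality $\PE Z^4\le9^m(\PE Z^2)^2$
\citep[Section~9.1]{odonnell}. By the Paley--Zygmund inequality,
$\PP(Z^2\ge\PE Z^2/2)\ge9^{-m}/4$. Applying Lemma~\ref{lem:runs} to the
independent chains $X$ and $X'$, we conclude that
\begin{equation}\label{eq:low1}
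\PP_\pi\big(|S_1|\ge c\,L\sqrt{N\vee1}\,\sigma^{m-1}\big)\ge c\,(N\wedge1).
\end{equation}
If $X$ has a single nonempty run $I$, then $|S_2|=\binom{|I|}m$. Hence
\begin{equation}\label{eq:low2}
\PP_\pi\big(|S_2|\ge cL^m\big)\ge cN\qquad\text{if $N<1$ and $L\ge2m$.}
\end{equation}
Now let $L$ attain the maximum defining $\Delta_{n,\gamma}$, and let $u=r_L$.
If $L\le2m\sigma$, then \eqref{eq:low1} gives the claim with $h=h_1$. If
$L>2m\sigma$, then $L\ge2m$, and $N<1$ by the definition of $\sigma$. So
\eqref{eq:low2} gives the claim with $h=h_2$.

Finally, $(L\phi_{mp}(N_L))^m$ is at most $\sigma^{m-1}L\sqrt{N_L}$ when
$N_L\ge1$, and equals $L^mN_L^{1/p}$ otherwise. Thus
$\Delta_n\le\Delta_{n,0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(ii)]
For $s\ge1$, let $\rho_s(0)=\rho(0)$ and $\rho_s(k)=2^{-s}\rho(k)$ for $k\ge1$.
Replacing $\rho$ by $\rho_s$ divides each $r_L$ by at most $2^s$. It therefore
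divides $\Delta_{n,\gamma}$ and $\sigma_\gamma\sigma^{m-1}$ by at most
$2^{sm}$. By the construction above, we can find $n_s$, a chain $(P_s,V_s)$
with rate $\rho_s$, and a kernel $h^{(s)}$ with $[h^{(s)}]_\gamma\le1$, such
that the $L^p$ norm of $U_{n_s,m}(h^{(s)})$ is at least $4^s\theta_{n_s}$.

Run all these chains independently, and set $V=\sum_{s\ge1}2^{-s}V_s\ge1$. Then
$\pi(V)\le M$. The construction gives $P_sV_s\le V_s+M$, hence $PV\le V+M$. So
the set $\{V<\infty\}$ is absorbing and has full measure, and we take it as the
state space. Total variation distance is subadditive over products of
probability measures, so \eqref{eq:A1} holds for $k\ge1$. It holds for $k=0$
because $\rho(0)\ge1$.

The kernels satisfying \textbf{A2} and $[h]_\gamma<\infty$ for this chain form
a Banach space, whose unit ball contains every $2^{-s}h^{(s)}$. Hence the
continuous linear maps $h\mapsto U_{n,m}(h)/\theta_n$, with values in
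$L^p(\PP_\pi)$, are not equicontinuous. By the Banach--Steinhaus theorem, a
pointwise bounded family of continuous linear maps from a Banach space to a
topological vector space is equicontinuous \citep[Theorem~2.6]{rudin}. So the
sequence $U_{n,m}(h)/\theta_n$ is unbounded in $L^p(\PP_\pi)$ for some $h$.
\end{proof}

\section{Proof of Theorem~\ref{th:slln}}

In this section the constants may depend on everything except $n$ and $j$. We
may assume that $\rho(k)=A(k+1)^{-\alpha}$ with $A\ge1$, and that
$M^\gamma[h]_\gamma\le1$. Then $r_L\asymp L^{-\alpha}$, and
\[
\sigma_\gamma\asymp\max_LL^{\alpha\gamma}
\min\big\{\sqrt{nL^{1-\alpha}},\,nL^{-\alpha}\big\}
\asymp n^{1/2}\vee n^{(1+\alpha\gamma)/(1+\alpha)} .
\]
Consequently $\sigma_\gamma\sigma^{m-1}\asymp n^{m-\kappa}$.

Since $\ell_j\le(AM2^j)^{1/\alpha}$, we may take
$K_j=\lceil C2^{j/\alpha}\rceil$ in Proposition~\ref{prop:tail}. Then
$2^{j_\star}\asymp n^{\alpha/(1+\alpha)}$ and
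$K_{j_\star}\asymp n^{1/(1+\alpha)}$, so that $z_{j_\star}\le Cn^{m-\kappa}$.
Also $z_j\le z_{j+1}\le Cz_j$. Fix $\epsilon>0$, and let
$j=j_\star+\lceil\delta\log_2n\rceil$ with $\delta>0$. Then
$\eta_j\le n^{-\delta}$ and, if $\delta$ is small enough,
$z_j\le Cn^{m-\kappa+\epsilon/2}$. Apply Proposition~\ref{prop:tail} to the
sets $\{t_1<\dots<t_m\le k\}$, $m\le k\le n$, with an even integer
$q\ge4/\epsilon$. Together with Lemma~\ref{lem:summable}, it gives
\[
\PP_\mu\Big(\max_{m\le k\le n}\binom km|U_{k,m}(h)|>n^{m-\kappa+\epsilon}\Big)
\le Cn^{-\delta}+Cn^{-1}.
\]
By the Borel--Cantelli lemma along $n=2^l$,
$U_{n,m}(h)=O(n^{-\kappa+\epsilon})$ almost surely. As $\epsilon$ is arbitrary,
the first assertion follows.

Now let $\kappa'>\kappa$, $\rho(k)=(k+1)^{-\alpha}$ and $M=2$. For each rate
$\rho_s$ of Section~\ref{sec:lower}, use \eqref{eq:low1} with the pair $(L,u)$
given by Lemma~\ref{lem:pair}. For $n_s$ large enough, this provides a chain
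and a kernel $h^{(s)}$ with $[h^{(s)}]_\gamma\le1$ and
\[
\PP\big(n_s^{\kappa'}|U_{n_s,m}(h^{(s)})|\ge4^s\big)\ge c,
\]
where $c>0$ does not depend on $s$. On the product chain built in the proof of
Theorem~\ref{th:lower}(ii), the maps $h\mapsto n^{\kappa'}U_{n,m}(h)$ are thus
not equicontinuous for the topology of convergence in probability. The
Banach--Steinhaus theorem yields a kernel $h$ for which
$n^{\kappa'}U_{n,m}(h)$ is not bounded in probability. \qed

\begin{thebibliography}{99}

\bibitem[Arcones(1998)]{arcones}
Arcones, M.A., 1998. The law of large numbers for U-statistics under absolute
regularity. Electron. Commun. Probab. 3, 13--19.

\bibitem[Berbee(1979)]{berbee}
Berbee, H.C.P., 1979. Random Walks with Stationary Increments and Renewal
Theory. Mathematical Centre Tracts 112, Amsterdam.

\bibitem[Dedecker et~al.(2016)]{dgm}
Dedecker, J., Gou\"ezel, S., Merlev\`ede, F., 2016. Large and moderate
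deviations for bounded functions of slowly mixing Markov chains.
arXiv:1607.06224.

\bibitem[Doukhan and Portal(1983)]{doukhan}
Doukhan, P., Portal, F., 1983. Moments de variables al\'eatoires
m\'elangeantes. C. R. Acad. Sci. Paris S\'er. I Math. 297, 129--132.

\bibitem[Duchemin et~al.(2023)]{duchemin}
Duchemin, Q., De Castro, Y., Lacour, C., 2023. Concentration inequality for
U-statistics of order two for uniformly ergodic Markov chains. Bernoulli 29.
arXiv:2011.11435.

\bibitem[Durmus et~al.(2021)]{durmus}
Durmus, A., Moulines, E., Naumov, A., Samsonov, S., 2021. Probability and
moment inequalities for additive functionals of geometrically ergodic Markov
chains. arXiv:2109.00331.

\bibitem[Fort et~al.(2012)]{fort}
Fort, G., Moulines, E., Priouret, P., Vandekerkhove, P., 2012. A simple
variance inequality for U-statistics of a Markov chain with applications.
Statist. Probab. Lett. 82. arXiv:1107.2576.

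\bibitem[Giraudo(2023)]{giraudo23}
Giraudo, D., 2023. Functional central limit theorem and Marcinkiewicz strong
law of large numbers for Hilbert-valued U-statistics of absolutely regular
data. arXiv:2311.05202.

\bibitem[Giraudo(2026)]{giraudo26}
Giraudo, D., 2026. Functional central limit theorems for U-statistics of
$\beta$-mixing data. arXiv:2605.30999.

\bibitem[O'Donnell(2014)]{odonnell}
O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

\bibitem[Rio(2000)]{rio}
Rio, E., 2000. Th\'eorie asymptotique des processus al\'eatoires faiblement
d\'ependants. Springer, Berlin.

\bibitem[Rudin(1991)]{rudin}
Rudin, W., 1991. Functional Analysis, 2nd ed. McGraw-Hill, New York.

\bibitem[Saulis and Statulevi\v{c}ius(1991)]{saulis}
Saulis, L., Statulevi\v{c}ius, V.A., 1991. Limit Theorems for Large Deviations.
Kluwer, Dordrecht.

\bibitem[Serfling(1980)]{serfling}
Serfling, R.J., 1980. Approximation Theorems of Mathematical Statistics. Wiley,
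New York.

\bibitem[Shen et~al.(2019)]{shen}
Shen, Y., Han, F., Witten, D., 2019. Tail behavior of dependent V-statistics
and its applications. arXiv:1902.02761.

\bibitem[Yoshihara(1976)]{yoshihara}
Yoshihara, K., 1976. Limiting behavior of U-statistics for stationary,
absolutely regular processes. Z. Wahrsch. Verw. Gebiete 35, 237--252.

\end{thebibliography}
\end{document}
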